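# Unobserved knots in Bayesian quantile smoothing spline: a characterisation of quadratic penalties

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In the Bayesian quantile smoothing spline of Cai and Sun (2021), integrating out unobserved knots returns the model in which they were never added. We determine how far this property extends among finite, even, convex roughness penalties that control the slope of a curve up to an unpenalised polynomial. The penalty need not be smooth, homogeneous or an integral. We prove that the property holds for all knot sets and all smoothing parameters if and only if the penalty is quadratic on every finite set of knots. Three further results hold in the same class. Firstly, these are the only penalties for which, at each smoothing level, one prior on curves with positive continuous finite-dimensional densities has the quantile spline as a posterior mode for all data sets. This is a converse to the Kimeldorf–Wahba correspondence. Secondly, for homogeneous penalties, a proper prior on the smoothing parameter cannot restore the property, even if its scale is retuned for each knot set. Thirdly, if the property is required only among the knot sets containing one fixed design, the prior must still be Gaussian given the smoothing parameter and the values on that design. Examples show that neither one design nor one dense sequence of knots forces the whole penalty to be quadratic.

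## 1. Introduction

Quantile smoothing splines estimate a conditional quantile by balancing fit against roughness. Suppose that $y_{ij}$ is the $j$th response at the knot $x_i\in[0,1]$, and let $\rho_p(u)=u(p-1\{u\le0\})$ be the check function, $0<p<1$. For a penalty $J$, the estimate solves

$$\min_f\Big\{\sum_{i,j}\rho_p(y_{ij}-f(x_i))+\eta J(f)\Big\}.\tag{1}$$

The choice $J(f)=\int(f'')^2$ gives a cubic spline. Koenker et al. (1994) used the total variation of $f'$, which gives a linear spline.

A Bayesian version of (1) works with the vector $z$ of values of $f$ on a finite knot set $T$. It combines the asymmetric Laplace likelihood (Yu & Moyeed, 2001),

$$p(y\mid z,\sigma)\propto\sigma^N\exp\Big\{-\sigma\sum_{i,j}\rho_p(y_{ij}-z_i)\Big\},\tag{2}$$

where $N$ is the sample size, with the prior

$$\pi(z\mid\lambda)\propto\exp\{-\lambda\bar J_T(z)\},\qquad \bar J_T(z)=\inf\{J(f):f|_T=z\},\qquad\lambda=\sigma\eta.\tag{3}$$

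For the cubic spline penalty, Thompson et al. (2010) studied this model with $\sigma=1$, and Cai and Sun (2021) gave $\sigma$ a prior. Cai and Sun also allowed knots with no observations. Their Theorem 3.1 shows that integrating out such knots gives back a model of the same form, so that their conditions for posterior propriety carry over. We call this property *knot invariance*. Without it, asking for a prediction at a new point can change the inference at the old ones.

Knot invariance is well understood for quadratic penalties, which correspond to Gaussian processes (Kimeldorf & Wahba, 1970). In particular, Aravkin et al. (2015) proved for general losses that the posterior mode, on any finite set containing the design, is the penalised estimate. For other penalties, the closest results concern prescribed sequences of discretisations. Lassas and Siltanen (2004) showed that suitably scaled total variation priors become Gaussian as a regular grid is refined. In the other direction, Lassas et al. (2009) constructed non-Gaussian Besov priors that are consistent under truncation of a wavelet series. Liu (2026) characterised Gaussian priors in a fixed dimension by a different property, which concerns posterior means at varying noise levels. We know of no earlier result that identifies the knot invariant penalties.

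In this paper, we identify them among all finite, even, convex penalties that control slopes. Only the quadratic ones are knot invariant, so within this class the theorem of Cai and Sun has no non-Gaussian extension. On a fixed finite index set there is no such restriction, since $\exp(-\lambda\sum|z_i|^q)$ keeps its form under marginalisation for every $q$. The restriction arises because knots can move and merge. Our proof merges three knots to obtain a parallelogram law for the slope of the curve, and then slides one knot to spread this law to the function values.

Section 2 states the characterisation and its consequences for posterior modes and random smoothing parameters. Section 3 treats unobserved knots added to one fixed design. Section 4 gives examples, and Section 5 lists what remains open. The theorems are proved in the appendices.

## 2. Bayesian quantile smoothing spline with a convex penalty

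### 2.1. Prior specification and knot invariance

Let $\mathcal F$ be a linear space of real functions on $[0,1]$ that contains all polynomials, and let $J:\mathcal F\to[0,\infty)$. Fix $m\ge1$ and a set $T_0\subset[0,1]$ of $m$ points, which serves to identify the unpenalised polynomial. Put $\mathcal F_0=\{f\in\mathcal F:f|_{T_0}=0\}$ and $I=[0,1]\setminus T_0$. We use two conditions.

**Condition A.** $J$ is convex, $J(0)=0$, $J(-f)=J(f)$, and $J$ is unchanged by adding a polynomial of degree less than $m$.

**Condition B.** There is a $C<\infty$ such that $|f(x)-f(x')|\le C|x-x'|$ for all $x,x'$ and all $f\in\mathcal F_0$ with $J(f)\le1$.

Both penalties in Section 1 satisfy these conditions with $m=2$. More generally, so does

$$J(f)=\int_0^1\varphi(f^{(m)}(x))\,dx,\qquad \mathcal F=W^m_\infty,\quad m\ge2,\tag{4}$$

where $\varphi:\mathbb R\to[0,\infty)$ is even and convex, $\varphi(0)=0$ and $\varphi\not\equiv0$. Indeed, $J\le1$ bounds $\int|f^{(m)}|$, and Rolle's theorem gives Condition B. This includes the $L_q$ penalties with $1\le q<\infty$ and the Huber and elastic net penalties. The conditions also allow penalties such as $\sup|f''|$.

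We write knot sets as $T=T_0\cup S$, where $S$ denotes a nonempty finite subset of $I$. Subtract from $z$ the polynomial of degree less than $m$ that interpolates it on $T_0$. Then (3) becomes a flat prior on that polynomial times

$$\pi_S(z\mid\lambda)\propto\exp\{-\lambda J_S(z)\},\qquad J_S(z)=\inf\{J(f):f\in\mathcal F_0,\ f|_S=z\},\quad z\in\mathbb R^S.\tag{5}$$

The function $J_S$ is finite, even and convex. By Condition B and convexity, $|z|_\infty\le C\max\{1,J_S(z)\}$, so (5) is proper, and we normalise it. By definition, $\min_tJ_{S\cup\{x\}}(z,t)=J_S(z)$.

The likelihood (2) is positive and does not involve the value at an unobserved knot $x$. Hence integrating out that value gives a conditional posterior of the original form exactly when

$$\int_{\mathbb R}\pi_{S\cup\{x\}}(z,t\mid\lambda)\,dt=\pi_S(z\mid\lambda'),\qquad z\in\mathbb R^S,\tag{6}$$

for some $\lambda'>0$. We call $J$ *knot invariant* if (6) holds for every $S$, every $x\in I\setminus S$ and every $\lambda>0$. The value $\lambda'$ may depend on all three.

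**Theorem 2.1:** *Under Conditions A and B, $J$ is knot invariant if and only if every $J_S$ is a quadratic form, and then $\lambda'=\lambda$. If $J$ is also lower semicontinuous under uniform convergence, this is equivalent to $J$ being a quadratic form on $\mathcal F$.*

Sufficiency is the usual Schur complement calculation, as in Cai and Sun (2021). The new part is necessity.

### 2.2. Posterior modes and a random smoothing parameter

One might hope to avoid Theorem 2.1 by abandoning (3) and asking only that (1) be a posterior mode under some prior. By a *curve prior* we mean the sum of a polynomial of degree less than $m$, with a flat prior, and an independent process vanishing on $T_0$. We require the finite-dimensional distributions of the process on $I$ to have positive continuous densities. They need not be log-concave.

We say that a curve prior *represents* $\lambda J$ if the following holds for every $\sigma>0$ and every data set, with replicates allowed, on any design $T=T_0\cup S$. Some minimiser of

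$$\sigma\sum_{i,j}\rho_p(y_{ij}-z_i)+\lambda\bar J_T(z)\tag{7}$$

maximises the posterior density of $z$ given $\sigma$ under (2).

**Theorem 2.2:** *Fix $p\in(0,1)$ and assume Conditions A and B. Then each $\lambda J$, $\lambda>0$, is represented by a curve prior if and only if every $J_S$ is a quadratic form. If $J(cf)=|c|^qJ(f)$ for some $q\ge1$ and all $c,f$, it suffices to consider one value of $\lambda$.*

Another possibility is that invariance appears only after $\lambda$ is integrated out. Cai and Sun (2021) give $\eta$ a scaled Pareto prior, and its scale could be adjusted to the knot set. For homogeneous penalties, this does not help.

**Theorem 2.3:** *Assume Conditions A and B, and that $J(cf)=|c|^qJ(f)$ for some $q\ge1$ and all $c,f$. Let $H$ be any probability distribution on $(0,\infty)$. There are constants $c_S>0$ for which the densities*

$$\int_0^\infty\pi_S(z\mid c_S\omega)\,H(d\omega)\tag{8}$$

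*are consistent under marginalisation if and only if every $J_S$ is a quadratic form.*

## 3. Smoothing spline with unobserved knots and a fixed design

In an application, the observed design $T_0\cup S_0$ is given, and only the unobserved knots are chosen. It is then natural to require (6) only for $S\supseteq S_0$. This says that the models with different sets of added knots agree with one another. The next theorem describes all penalties with this weaker property. We allow $S_0=\emptyset$, with $J_\emptyset=0$.

**Theorem 3.1:** *Assume Conditions A and B, and fix a finite $S_0\subset I$. Then (6) holds for all $S\supseteq S_0$, $x\in I\setminus S$ and $\lambda>0$ if and only if*

$$J_S(z)=J_{S_0}(z|_{S_0})+Q_S(z)\qquad\text{for all }S\supseteq S_0,\tag{9}$$

*where each $Q_S$ is a quadratic form. In that case $\lambda'=\lambda$.*

For integral penalties, the extra freedom in (9) disappears.

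**Corollary 3.1:** *Let $J$ be given by (4), where $\varphi(u)$ is not a multiple of $u^2$. Then, for every design $T_0\cup S_0$, equation (6) fails for some $S\supseteq S_0$, $x$ and $\lambda$.*

**Remark 3.1:** Cai and Sun (2021) ask how the number and positions of added knots should be chosen. Under (9), given $\lambda$ and the values on the design, the added values are normal. Their mean is the interpolant of least roughness. This is linear in the design values, and its value at one added knot depends neither on $\lambda$ nor on the other added knots. Suppose that the prior on $(\sigma,\lambda)$ is kept fixed, the posterior is proper and the posterior means exist. Then the posterior mean at an added knot is the interpolant of the posterior mean obtained without added knots. This conditioning argument is known for Gaussian priors (Aravkin et al., 2015), and Theorem 3.1 shows that it covers every invariant penalty in our class. Thus, whenever the models agree with one another, no choice of added knots improves the posterior mean. In particular, the differences in Tables 4–6 of Cai and Sun cannot be differences between exact posterior means under a common prior.

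## 4. Examples

In this section, $m=2$ and $T_0=\{0,1\}$.

### 4.1. The total variation penalty

For the penalty of Koenker et al. (1994), $J_S$ is the sum of the absolute slope changes of the linear interpolant. With $S=\{1/2\}$, the slope change $u$ at $1/2$ has density $(\lambda/2)e^{-\lambda|u|}$. After the knot $1/4$ is added, the same function of $f(0),f(1/2),f(1)$ equals $u_{1/2}+u_{1/4}/2$, where the two new slope changes are independent Laplace variables. Its density is

$$\frac\lambda3\big(2e^{-\lambda|u|}-e^{-2\lambda|u|}\big).$$

One unobserved knot has removed the corner at zero, which is the feature that produces sparse posterior modes.

### 4.2. One design is not enough

On $W_2^2$, let

$$J(f)=\int_0^1(f'')^2+\{f(0)-2f(1/2)+f(1)\}^4.$$

Conditions A and B hold, and so does (9) with $S_0=\{1/2\}$. Hence (6) holds whenever $1/2\in S$, although these $J_S$ are not quadratic. The first term in (9) therefore cannot be required to be quadratic.

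### 4.3. One dense sequence is not enough

The following construction adapts the independent coefficients of Lassas et al. (2009) to point values. Let $x_1,x_2,\ldots$ be any dense sequence of distinct points in $(0,1)$, and put $S_k=\{x_1,\ldots,x_k\}$. Take $\mathcal F=W_2^2$ and give $\mathcal F_0$ the squared norm $\int(f'')^2$. Applying the Gram–Schmidt procedure to the functionals $f\mapsto f(x_k)$ gives an orthonormal basis $\xi_1,\xi_2,\ldots$ of the dual space. Define

$$J(f)=\sum_{k\ge1}\{\xi_k(f)^2+\xi_k(f)^4\},\qquad f\in\mathcal F_0,$$

and extend $J$ so that it ignores linear functions. It is finite and dominates $\int(f'')^2$, so Conditions A and B hold. Moreover, $\xi_1,\ldots,\xi_k$ are linear coordinates on $\mathbb R^{S_k}$ in which $J_{S_k}=\sum_{i\le k}(\xi_i^2+\xi_i^4)$. Hence (6) holds for $S=S_k$ and $x=x_{k+1}$, for all $k$ and $\lambda$, although no $J_{S_k}$ is quadratic. Thus Theorem 2.1 cannot be obtained by refining one nested sequence of grids.

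## 5. Comments

Among finite, even, convex penalties that control slopes, the treatment of unobserved knots in Cai and Sun (2021) extends to the quadratic penalties and no further. With any other penalty in this class, one has to choose. Either the knot set is treated as part of the prior specification, or a prior on curves is used and the exact identification of (1) with the posterior mode is given up.

Several cases are not covered. We do not know whether Condition B can be weakened to equicontinuity, which would include first-order penalties such as $\int|f'|^q$, $q>1$. Our proof also excludes asymmetric and nonconvex penalties, and the infinite penalties that express shape constraints. For nonhomogeneous $J$, it uses (6) at all values of $\lambda$, and Theorem 2.3 lets only the scale of the hyperprior depend on the knots. Finally, the results concern exact invariance. It would be useful to know whether approximate invariance forces a penalty to be approximately quadratic.

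## References

Aravkin, A. Y., Bell, B. M., Burke, J. V., & Pillonetto, G. (2015). The connection between Bayesian estimation of a Gaussian random field and RKHS. *IEEE Transactions on Neural Networks and Learning Systems*, 26, 1518–1524.

Benyamini, Y., & Lindenstrauss, J. (2000). *Geometric nonlinear functional analysis*. American Mathematical Society.

Cai, Z., & Sun, D. (2021). Bayesian analysis for quantile smoothing spline. *Statistical Theory and Related Fields*, 5.

Ivanov, S., Mamaev, D., & Nordskova, A. (2025). Local Blaschke–Kakutani ellipsoid characterization and Banach's isometric subspaces problem. *Journal of Functional Analysis*, 289, 111063.

John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and essays presented to R. Courant* (pp. 187–204). Interscience.

Kimeldorf, G. S., & Wahba, G. (1970). A correspondence between Bayesian estimation on stochastic processes and smoothing by splines. *Annals of Mathematical Statistics*, 41, 495–502.

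Koenker, R., Ng, P., & Portnoy, S. (1994). Quantile smoothing splines. *Biometrika*, 81, 673–680.

Lassas, M., Saksman, E., & Siltanen, S. (2009). Discretization-invariant Bayesian inversion and Besov space priors. *Inverse Problems and Imaging*, 3, 87–122.

Lassas, M., & Siltanen, S. (2004). Can one use total variation prior for edge-preserving Bayesian inversion? *Inverse Problems*, 20, 1537–1563.

Liu, K. (2026). Can one regularizer reproduce posterior means at two noise levels? arXiv:2609.13926.

Moreau, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93, 273–299.

Rockafellar, R. T. (1970). *Convex analysis*. Princeton University Press.

Thompson, P., Cai, Y., Moyeed, R., Reeve, D., & Stander, J. (2010). Bayesian nonparametric quantile regression using splines. *Computational Statistics and Data Analysis*, 54, 1138–1150.

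Yu, K., & Moyeed, R. A. (2001). Bayesian quantile regression. *Statistics and Probability Letters*, 54, 437–447.

## Appendix 1. Proof of Theorems 2.1 and 3.1 and Corollary 3.1

We use three standard facts.

- On an open convex subset of $\mathbb R^k$, pointwise convergence of finite convex functions to a finite limit is locally uniform, and a pointwise bounded sequence has a convergent subsequence (Rockafellar, 1970, Section 10).
- A symmetric convex body in $\mathbb R^k$ has a linear image lying between the centred Euclidean balls of radii $1$ and $\sqrt k$ (John, 1948).
- A Lipschitz map from an interval into a Hilbert space is differentiable in norm almost everywhere (Benyamini & Lindenstrauss, 2000, Chapter 5).

We first prove Theorem 3.1. If (9) holds, then $J_{S\cup\{x\}}(z,t)$ is a quadratic polynomial in $t$ with a constant positive leading coefficient and minimum $J_S(z)$. Integrating gives (6) with $\lambda'=\lambda$.

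For necessity, assume (6) for all $S\supseteq S_0$, $x$ and $\lambda$. Four lemmas are needed.

**Lemma A.1:** *Let $S\supseteq S_0$ and $x\in I\setminus S$. Then $\lambda'=\lambda$, and for $u>0$ the length*

$$L(z,u)=\operatorname{Leb}\{t:J_{S\cup\{x\}}(z,t)\le J_S(z)+u\}$$

*does not depend on $z$. As a function of $u$, it is positive, concave, increasing and unbounded.*

**Proof:** The last assertion holds because $J_{S\cup\{x\}}(z,\cdot)$ is finite, convex and coercive. By (6) and Fubini's theorem,

$$\int_0^\infty e^{-\lambda u}L(z,u)\,du=c\,e^{(\lambda-\lambda')J_S(z)},\tag{A1}$$

with $c>0$ free of $z$. Since $L(z,u)\le2C(1+J_S(z)+u)$ and $J_S$ is unbounded, we have $\lambda'\ge\lambda$.

Fix $z\ne0$, and choose $r_k\uparrow\infty$ with $J_S(r_kz)=k$. Choose $t_1>0$ with $J_{S\cup\{x\}}(0,\pm t_1)\le1$. The convex set $\{J_{S\cup\{x\}}\le k+1\}$ contains $(0,\pm t_1)$ and a point $(r_{k+1}z,t)$. Therefore

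$$L(r_kz,1)\ge2t_1(1-r_k/r_{k+1}).$$

The right side is not summable, because $r_k\to\infty$. If $\lambda'>\lambda$, the left side would decay geometrically by (A1). Thus $\lambda'=\lambda$. Now (A1) is free of $z$ for every $\lambda$, and uniqueness of Laplace transforms finishes the proof. ∎

We next introduce notation for limits of knot sets. For a linear functional $\psi$ on $\mathcal F_0$ and $h>0$, put

$$\|\psi\|_h=\sup\{\psi(f):f\in\mathcal F_0,\ J(f)\le h\},\qquad\|\psi\|=\|\psi\|_1.$$

By convexity, $\min(1,h)\|\psi\|\le\|\psi\|_h\le\max(1,h)\|\psi\|$. The functionals of finite norm form a Banach space $Y$. The evaluations $e_x(f)=f(x)$, $x\in I$, are linearly independent elements of $Y$, and $\|e_x-e_{x'}\|\le C|x-x'|$. Write $e_S=(e_x)_{x\in S}$ and let $Y_S$ be its span.

For a linearly independent tuple $\Psi=(\psi_1,\ldots,\psi_k)$ in $Y$, define

$$J[\Psi](w)=\inf\{J(f):f\in\mathcal F_0,\ \Psi(f)=w\},\qquad w\in\mathbb R^k.$$

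Thus $J[e_S]=J_S$. The function $J[\Psi]$ is finite, even and convex, and

$$|w_i|\le\|\psi_i\|\max\{1,J[\Psi](w)\}.\tag{A2}$$

For $h>0$, the set $\{J[\Psi]\le h\}$ is the closure of the image of $\{f\in\mathcal F_0:J(f)\le h\}$. Its support function is therefore $c\mapsto\|\sum c_i\psi_i\|_h$, so these norms determine $J[\Psi]$. If $\Psi_n\to\Psi$ in $Y^k$, the support functions converge uniformly on the unit sphere for each $h$. It follows that

$$J[\Psi_n]\to J[\Psi]\quad\text{pointwise, and hence locally uniformly.}\tag{A3}$$

By Lemma A.1, the densities $\pi_S(\cdot\mid1)$ with $S\supseteq S_0$ are consistent. Hence

$$\langle\psi,\psi'\rangle=\int\psi(z)\psi'(z)\,\pi_S(z\mid1)\,dz,\qquad\psi,\psi'\in Y_S,$$

defines an inner product on the span of all evaluations. Denote its norm by $|\cdot|_{\mathcal H}$ and the completion by $\mathcal H$. Call $a\in I\cap(0,1)$ *regular* if $x\mapsto e_x$ is differentiable at $a$ in $\mathcal H$.

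**Lemma A.2:** *The map $x\mapsto e_x$ is Lipschitz in $\mathcal H$, and almost every point is regular. At a regular point $a$, the quotients $D_\epsilon=(e_{a+\epsilon}-e_a)/\epsilon$ converge in $Y$ to a functional $e_a'$. Moreover, $e_a'\notin Y_S$ for every $S\ni a$.*

**Proof:** Let $S\supseteq S_0$, and let $K=\{J_S\le1\}$ have gauge $\|\cdot\|_K$. Convexity gives

$$e^{-1}1_K(z)\le e^{-J_S(z)}\le e^{1-\|z\|_K}.$$

Put $K$ in the position given by John's theorem. Then both $|\psi|_{\mathcal H}$ and $\|\psi\|=\sup_K\psi$ are comparable to the Euclidean norm of $\psi\in Y_S$, with constants depending only on the number of points in $S$. Hence the two norms are uniformly equivalent on all combinations of at most three evaluations.

In particular, $x\mapsto e_x$ is Lipschitz in $\mathcal H$, and so almost every point is regular. At a regular point, $D_\epsilon-D_{\epsilon'}$ involves three evaluations and tends to zero in $\mathcal H$. Thus $D_\epsilon$ is Cauchy in $Y$. Finally, a polynomial with simple zeros at the points of $T_0\cup S$ is annihilated by $Y_S$ but not by $e_a'$. ∎

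The next lemma is the main step.

**Lemma A.3:** *Let $S\supseteq S_0$, and let $a\in S\setminus S_0$ be regular. There are $\kappa>0$ and a linear form $\mu$ on $\mathbb R^S$ such that*

$$J[e_S,e_a'](z,t)=J_S(z)+\kappa\{t-\mu(z)\}^2.\tag{A4}$$

**Proof:** Write $P=J[e_S,e_a']$, and let $d$ be the unit vector of its last coordinate. Fix $\tau>0$. All limits are taken as $\epsilon\downarrow0$ along a sequence, which we thin when needed.

*Step 1: three neighbouring knots.* On the knot set $S\cup\{a-\epsilon,a+\epsilon\}$, replace the three values near $a$ by linear functionals $v,t,s$, defined through

$$f(a\pm\epsilon)=v\pm\epsilon t,\qquad f(a)=v+\epsilon s.$$

By Lemma A.2, $v\to e_a$, $t\to e_a'$ and $s=(D_{-\epsilon}-D_\epsilon)/2\to0$ in $Y$. Let $w=(f|_{S\setminus\{a\}},v,t)$, and let $G(w,s)$ be $J_{S\cup\{a-\epsilon,a+\epsilon\}}$ in these coordinates. Put

$$d_0=0,\qquad d_\pm=(0,-\epsilon,\pm1)\longrightarrow\pm d.$$

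Along the line $s\mapsto(w+sd_i,s)$, exactly one function value changes, at a rate free of $w$. It is $f(a)$ for $i=0$, and $f(a\mp\epsilon)$ for $i=\pm$. Let $P_i(w)=\min_sG(w+sd_i,s)$. This is $J[\Psi]$ for the tuple of functionals $\Psi=w-sd_i$, so $P_i\to P$ locally uniformly by (A3). By Lemma A.1, for $h>P_i(w)$,

$$\ell_i(w):=\operatorname{Leb}\{s:G(w+sd_i,s)\le h\}=L_i(h-P_i(w)),\tag{A5}$$

where $L_i$ is positive, concave, increasing and unbounded. By (A2), $L_i(1)\le2\|s\|\to0$.

*Step 2: choice of the level $h$.* We choose $h$ so that $L_0(h)\to2\tau$ and all three $L_i$ are almost linear on a long interval below $h$. Put $\Lambda=L_0+L_++L_-$, $\theta=\Lambda(1)\to0$ and $M=\theta^{-1/4}$. Primes denote right derivatives. Concavity gives $0<\Lambda'\le\theta$ on $[1,\infty)$.

For small $\epsilon$, take $h_0>1$ with $L_0(h_0)=2\tau$, and put $\gamma_k=\Lambda'(h_0+kM)$. Since $\Lambda$ is unbounded, $\sum\gamma_k=\infty$. Hence there is a least $k\ge1$ with $\gamma_k\ge(1-1/M)\gamma_{k-1}$. Set

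$$h=h_0+kM\to\infty,\qquad\gamma=\gamma_{k-1}\to0.$$

By the minimality of $k$,

$$\Lambda(h)-\Lambda(h_0)\le M\theta\sum_{j\ge0}(1-1/M)^j=\theta^{1/2},$$

so $U:=L_0(h)/2\to\tau$.

Each $L_i'$ is nonincreasing, and their sum falls by at most $\gamma/M$ on $[h-M,h]$. Hence so does each of them. Thin the sequence so that $L_i'(h-M)/\gamma\to c_i$. Then $c_i\ge0$ and $c_0+c_++c_-=1$. Since $P_i(0)=0$ and $M\to\infty$, (A5) gives

$$\{\ell_i(0)-\ell_i(w)\}/\gamma\longrightarrow c_iP(w)\quad\text{locally uniformly.}\tag{A6}$$

*Step 3: comparison of the three chord lengths.* Let $g(w)=\max\{s:G(w,s)\le h\}$. This function is finite and concave on $\{P_0<h\}$, a set which eventually contains any fixed ball. Since $G$ is even, $\ell_0(w)=g(w)+g(-w)$ and $g(0)=U$. Take a supergradient $b$ of $g$ at zero and write

$$g(w)=U+b\cdot w-\gamma F_\epsilon(w).$$

Then $F_\epsilon$ is convex and nonnegative, and $F_\epsilon(w)+F_\epsilon(-w)\to c_0P(w)$ by (A6). After further thinning, $F_\epsilon$ converges locally uniformly to a convex function $F$ with

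$$F(w)+F(-w)=c_0P(w).\tag{A7}$$

For fixed $w$, any minimiser of $G(w,\cdot)$ tends to zero by (A2), and it is at most $g(w)\le U+b\cdot w$. Thus $\liminf b\cdot w\ge-\tau$. Applying this to all multiples of $w$ shows that $b\to0$. Consequently $g\to\tau$ locally uniformly.

Fix $w$. For $|s|\le2\tau$ and small $\epsilon$, the condition $G(w+sd_i,s)\le h$ reads

$$-g(-w-sd_i)\le s\le g(w+sd_i).$$

It holds at $s=0$ and fails at $s=2\tau$. The upper endpoint $s_i(w)$ of the interval in (A5) therefore satisfies $s_i(w)=g(w+s_i(w)d_i)$, and $s_i(w)\to\tau$. By evenness, the lower endpoint is $-s_i(-w)$. Adding the equations for $w$ and $-w$ yields

$$(1-b\cdot d_i)\,\ell_i(w)=2U-\gamma\{F_\epsilon(w+s_i(w)d_i)+F_\epsilon(-w+s_i(-w)d_i)\}.$$

Subtract this from the same identity at $w=0$, divide by $\gamma$, and use (A6). We obtain

$$c_\pm P(w)=F(\pm\tau d+w)+F(\pm\tau d-w)-2F(\pm\tau d).$$

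When these two equations are added, (A7) eliminates $F$:

$$(c_++c_-)P(w)=c_0\{P(w+\tau d)+P(w-\tau d)-2P(\tau d)\}.$$

If $c_0=0$, this would give $P\equiv0$. Thus $c_0>0$. With $c=(c_++c_-)/c_0$, we have for all $w$

$$P(w+\tau d)+P(w-\tau d)-2P(w)=(c-2)P(w)+2P(\tau d).\tag{A8}$$

*Step 4: the constant $c$ equals $2$.* The left side of (A8) is nonnegative and $P$ is unbounded, so $c\ge2$.

For the reverse inequality, let $\tilde P_\epsilon=J[e_S,D_\epsilon]$, which converges to $P$ by (A3). Put $u_0=P(\tau d)+1$. For small $\epsilon$, we have $\tilde P_\epsilon(0,\pm\tau)\le u_0$. By Lemma A.1 with $x=a+\epsilon$, the interval

$$\{t:\tilde P_\epsilon(z,t)\le J_S(z)+u_0\}$$

then has length at least $2\tau$ for every $z$. For fixed $z$, its midpoint stays bounded by (A2). Any limit point $t$ of the midpoints satisfies $P(z,t\pm\tau)\le J_S(z)+u_0$, while $P(z,t)\ge J_S(z)$. Substitution in (A8) gives $(c-2)J_S(z)\le2u_0$. As $z$ is arbitrary, $c=2$.

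*Step 5: conclusion.* Since $\tau>0$ was arbitrary and $P$ is even,

$$P(z,t+\tau)+P(z,t-\tau)=2P(z,t)+2P(0,\tau)\qquad\text{for all }z,t,\tau.$$

At $z=0$, this equation and continuity give $P(0,\tau)=\kappa\tau^2$, where $\kappa>0$ by (A2). Then $P(z,t)-\kappa t^2$ is continuous and midpoint affine in $t$, so it equals $\beta(z)t+P(z,0)$. This is convex in $z$ for each $t$. Dividing by $|t|$ and letting $t\to\pm\infty$ shows that both $\beta$ and $-\beta$ are convex. Since $\beta(0)=0$, the function $\beta$ is linear. Completing the square and using $\min_tP(z,t)=J_S(z)$ proves (A4). ∎

Regard $\mu$ as an element of $Y_S$, and put $r_{S,a}=e_a'-\mu$. Then $J[e_S,r_{S,a}](z,t)=J_S(z)+\kappa t^2$. We record two consequences.

Firstly, under $\pi_{S\cup\{a+\epsilon\}}(\cdot\mid1)$, the vector $(e_S,D_\epsilon-\mu)$ has density proportional to $\exp(-J[e_S,D_\epsilon-\mu])$. By (A2), (A3) and dominated convergence, as $\epsilon\to0$,

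$$\langle D_\epsilon-\mu,\psi\rangle\to0\quad(\psi\in Y_S),\qquad|D_\epsilon-\mu|_{\mathcal H}^2\to\frac1{2\kappa}.\tag{A9}$$

Secondly, for $h>0$ and $0\ne\psi\in Y_S$,

$$\|\psi+\epsilon r_{S,a}\|_h=\max_{J_S(z)\le h}\Big\{\psi(z)+|\epsilon|\sqrt{(h-J_S(z))/\kappa}\Big\}=\|\psi\|_h+o(\epsilon).\tag{A10}$$

Indeed, every limit point of maximisers maximises $\psi$ on $\{J_S\le h\}$. It therefore lies on the boundary, where the square root vanishes.

We now slide a knot. The link between norm-one projections and isometric subspaces used here is familiar in the geometry of normed spaces; see, for example, Ivanov et al. (2025).

**Lemma A.4:** *Let $R\supseteq S_0$ be a finite subset of $I$, and let $b\in R\setminus S_0$ be regular. Suppose that $x\in I\setminus R$, and that no point of $T_0\cup R$ lies strictly between $b$ and $x$. Then $J_{R\cup\{x\}}(z,t)-J_R(z)$ is a quadratic form in $(z,t)$.*

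**Proof:** Let $E$ be the interval from $b$ to $x$, with $b$ removed and $x$ included. Let $\Pi$ be the orthogonal projection of $\mathcal H$ onto $Y_R$. For $\xi\in E$, put

$$\nu_\xi=\alpha(\xi)(e_\xi-\Pi e_\xi),\qquad\alpha(\xi)=|e_\xi-\Pi e_\xi|_{\mathcal H}^{-1}.$$

The function $\alpha$ and the coefficients of $\Pi e_\xi$ are locally Lipschitz on $E$ and differentiable at regular points. Hence $\xi\mapsto\nu_\xi$ is locally Lipschitz in both $\mathcal H$ and $Y$.

Let $a$ be a regular interior point of $E$, and apply Lemma A.3 to $S=R\cup\{a\}$. The product rule gives

$$\frac{\nu_{a+\epsilon}-\nu_a}{\epsilon}=\alpha(a+\epsilon)(D_\epsilon-\mu)+\chi_\epsilon,$$

where $\chi_\epsilon\in Y_S$ converges to some $\chi\in Y_S$. The left side is orthogonal to $Y_R$. Since both vectors have unit length, its inner product with $\nu_a$ is $-|\nu_{a+\epsilon}-\nu_a|_{\mathcal H}^2/(2\epsilon)$, which tends to zero. By (A9), $\chi$ is orthogonal to $Y_R$ and to $\nu_a$, so $\chi=0$. Thus

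$$\nu_{a+\epsilon}=\nu_a+\epsilon\,\alpha(a)\,r_{S,a}+o(\epsilon)\quad\text{in }Y.$$

Fix $\psi\in Y_R$, $c\ne0$ and $h>0$. By (A10), the locally Lipschitz function $\xi\mapsto\|\psi+c\nu_\xi\|_h$ has derivative zero almost everywhere on $E$, and so it is constant. This is trivially true for $c=0$ as well. These norms determine $J[e_R,\nu_\xi]$, which therefore does not depend on $\xi\in E$.

Finally, let $\xi=b+\epsilon\to b$, and let $D_\epsilon$, $\mu$ and $\kappa$ now refer to the pair $(R,b)$. We have

$$e_\xi-\Pi e_\xi=\epsilon\{(D_\epsilon-\mu)-\Pi(D_\epsilon-\mu)\}.$$

By (A9), $\nu_\xi\to\pm\sqrt{2\kappa}\,r_{R,b}$ in $Y$. By (A3) and (A4), $J[e_R,\nu_x](z,t)=J_R(z)+t^2/2$. In other words, $J_{R\cup\{x\}}=J_R+\nu_x^2/2$. ∎

**Proof of necessity in Theorem 3.1:** Suppose first that all points of $S\setminus S_0$ are regular. Take $b\in S\setminus S_0$ and a regular point $x\ne b$ close to it. Put $S'=(S\setminus\{b\})\cup\{x\}$. Apply Lemma A.4 once to add $x$ to $S$, and once to add $b$ to $S'$. It follows that $J_S-J_{S'}$ is a quadratic form on $\mathbb R^{S\cup\{x\}}$.

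The function $J_{S'}$ does not involve $z_b$. Therefore $J_S(z)-J_S(z^{b})$ is a quadratic form, where $z^{b}$ is $z$ with its coordinate $b$ set to zero. Setting the coordinates in $S\setminus S_0$ to zero one at a time, we obtain

$$J_S(z)=J_S(z|_{S_0},0)+Q(z)$$

for a quadratic form $Q$. By coercivity, $Q$ is positive definite in the coordinates $S\setminus S_0$. Minimising over them shows that $J_{S_0}(z|_{S_0})-J_S(z|_{S_0},0)$ is also a quadratic form. This proves (9).

For general $S$, approximate the points of $S\setminus S_0$ by regular points and use (A3). A pointwise limit of quadratic forms is a quadratic form. ∎

**Proof of Theorem 2.1:** The first assertion is Theorem 3.1 with $S_0=\emptyset$. For the second, take increasing finite sets $S_k$, $k\ge1$, with dense union. Given $f\in\mathcal F_0$, choose $f_k\in\mathcal F_0$ that agrees with $f$ on $S_k$ and has $J(f_k)\le J_{S_k}(f|_{S_k})+1/k$. Since $J(f_k)\le J(f)+1$, the functions $f_k$ and $f$ have a common Lipschitz constant. Hence $f_k\to f$ uniformly, and lower semicontinuity gives

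$$J(f)=\lim_kJ_{S_k}(f|_{S_k}).\tag{A11}$$

If every $J_S$ is quadratic, then so is $J$ on $\mathcal F_0$, and on $\mathcal F$ by Condition A. Conversely, minimising a nonnegative quadratic form under linear constraints gives a quadratic form in the constrained values. ∎

**Proof of Corollary 3.1:** The penalty (4) is lower semicontinuous. To see this, let $f_n\to f$ uniformly, and let $k_\epsilon$ be a smooth probability density supported in $(-\epsilon,\epsilon)$. Then $k_\epsilon*f_n^{(m)}\to k_\epsilon*f^{(m)}$ uniformly on $[\epsilon,1-\epsilon]$. Jensen's inequality gives

$$\int_\epsilon^{1-\epsilon}\varphi(k_\epsilon*f^{(m)})\le\liminf_nJ(f_n),$$

and we let $\epsilon\to0$ using Fatou's lemma.

Suppose that (6) never fails for $S\supseteq S_0$. Choose an interval $E$ free of design points and split it into $2^m$ equal pieces. Take $f$ supported on $E$ with $f^{(m)}=\pm1$ on these pieces, the signs being the successive coefficients of $\prod_{j=0}^{m-1}(1-X^{2^j})$. Such an $f$ exists because this step function annihilates polynomials of degree less than $m$. Since $f$ vanishes on the design, (9) and (A11), with $S_k\supseteq S_0$, give $J(uf)=u^2J(f)$. But $J(uf)=\operatorname{Leb}(E)\varphi(u)$, so $\varphi(u)=\varphi(1)u^2$, a contradiction. ∎

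## Appendix 2. Proof of Theorem 2.2

**Proof:** If every $J_S$ is quadratic, the Gaussian densities $\pi_S(\cdot\mid\lambda)$ are consistent. Kolmogorov's extension theorem gives a curve prior whose negative log posterior is (7), up to a constant.

Conversely, suppose that a curve prior represents $\lambda J$. Fix $T=T_0\cup S$, and let $V$ be the negative logarithm of its density on $\mathbb R^T$, which is finite and continuous. We show that $V-\lambda\bar J_T$ is constant.

Fix $y\in\mathbb R^T$. For an integer $K$, place $K^2$ equally spaced responses at the $i$th knot, covering $[y_i-pK,\ y_i+(1-p)K]$, and take $\sigma=1/K$. On this interval, the derivative of $\sigma\sum_j\rho_p(y_{ij}-z_i)$ in $z_i$ is $z_i-y_i+O(1/K)$ almost everywhere. Hence, up to additive constants, the first term of (7) converges locally uniformly to $|z-y|^2/2$ as $K\to\infty$.

By convexity, any minimisers of (7) converge to the unique minimiser $\hat z(y)$ of $|z-y|^2/2+\lambda\bar J_T(z)$. Choose minimisers that are posterior modes. Since $V$ is continuous, $\hat z(y)$ also minimises $|z-y|^2/2+V(z)$.

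The rest follows the argument of Moreau (1965). The two finite convex functions

$$y\mapsto\sup_z\{y\cdot z-|z|^2/2-V(z)\},\qquad y\mapsto\sup_z\{y\cdot z-|z|^2/2-\lambda\bar J_T(z)\}$$

attain their suprema at $\hat z(y)$. Both therefore have gradient $\hat z(y)$ almost everywhere, and they differ by a constant. Hence $V-\lambda\bar J_T$ is constant on the range of $\hat z$. This range is $\mathbb R^T$, because $z=\hat z(y)$ for any $y\in z+\lambda\,\partial\bar J_T(z)$.

The finite-dimensional densities of the process are thus $\pi_S(\cdot\mid\lambda)$, and (6) holds at this $\lambda$. If $J$ is homogeneous, rescaling $(z,t)$ extends (6) from one $\lambda$ to all. In either case, Theorem 2.1 applies. ∎

## Appendix 3. Proof of Theorem 2.3

**Proof:** If every $J_S$ is quadratic, take $c_S=1$.

Conversely, suppose that the densities (8) are consistent. Let $W\sim H$. By homogeneity, (8) is the density of $W^{-1/q}Z$, where $Z\sim\pi_S(\cdot\mid c_S)$ is independent of $W$. Let $Z'$ be the $S$ coordinates of a draw from $\pi_{S\cup\{x\}}(\cdot\mid c_{S\cup\{x\}})$, also independent of $W$. Consistency means that $W^{-1/q}Z$ and $W^{-1/q}Z'$ have the same law.

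Both $Z$ and $Z'$ have bounded densities and exponential tails. Therefore, for any bounded measurable $g$ on the unit sphere,

$$\Delta(\zeta)=E\{|Z|^\zeta g(Z/|Z|)\}-E\{|Z'|^\zeta g(Z'/|Z'|)\}$$

is analytic for $\operatorname{Re}\zeta>-1$. Equality of the two laws gives $E(W^{-iu/q})\Delta(iu)=0$ for real $u$. The first factor is nonzero near $u=0$, so $\Delta\equiv0$.

By uniqueness of Fourier transforms, $(\log|Z|,Z/|Z|)$ and $(\log|Z'|,Z'/|Z'|)$ have the same law, and hence so do $Z$ and $Z'$. Their densities are continuous, so (6) holds with $\lambda=c_{S\cup\{x\}}$ and $\lambda'=c_S$. Rescaling gives (6) for every $\lambda$, and Theorem 2.1 completes the proof. ∎
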